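# Feature-distributed lasso: log log N rounds and the limits of screen-and-clean

Claude

*Autonomous unpublished manuscript*

## Abstract

The screen-and-clean method of Yang, Mahoney, Saunders and Sun trades bits against rounds in regression with $N$ samples and $D$ features split among $m$ machines. We show that, with polynomially many machines, its cleaning stage is optimal up to a factor of two in rounds and polylogarithmic factors in bits. We count messages both to and from the central machine, and take $D\le N^{O(1)}$.

Suppose that $\|\beta^*\|_1\le1$ and each machine holds at least $\sqrt N$ normalized features. Without sparsity or eigenvalue conditions, $T$ cleaning iterations reach the lasso rate with $\widetilde O(N^{1/(2-2^{1-T})})$ bits per feature. For $m\ge N^3$ and fixed $T$, no protocol with $T+1$ rounds has a smaller exponent. For such $m$, at $\widetilde O(\sqrt N)$ bits per feature, $\Theta(\log\log N)$ rounds are necessary and sufficient. We also prove the corresponding lower bound $\widetilde\Omega(s(N/s)^{1/T})$ for sparsity $T+2\le s\le N^{1-\Omega(1)}$ when $m\ge s^4N$. The hard designs are Gaussian and well conditioned, but do not satisfy the marginal correlation assumption of sure independence screening.

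## 1 Introduction

When a regression dataset is split by features, no machine can see how its own features correlate with those stored elsewhere. A protocol can learn these correlations by describing every feature accurately, which costs bits. It can also find out gradually which features matter, which costs rounds. We ask how favorably one can be exchanged for the other.

Consider the linear model
$$y=X\beta^*+\epsilon,\qquad X\in\mathbb R^{N\times D},\qquad \epsilon\sim\mathcal N(0,\sigma^2I_N),\quad\sigma\le1 .$$
Each of $m$ machines holds $y$ and $d=D/m$ columns of $X$. Write $\widehat\Gamma=X^TX/N$ and $L=\log D$. If $\beta^*$ is $s$-sparse and the design has restricted eigenvalues, the lasso has prediction error $\|\widehat\beta-\beta^*\|_{\widehat\Gamma}^2\lesssim sL/N$. If we know only that $\|\beta^*\|_1\le1$, the rate is $\sqrt{L/N}$. Neither rate can be substantially improved in general [12].

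Yang, Mahoney, Saunders and Sun [17] attain the first rate by screening each machine down to $O(N)$ features and then *cleaning* with sketched Newton steps. One step costs $\widetilde O(mN^2)$ bits, whereas logarithmically many steps cost $\widetilde O(mNs)$ bits in total. We study the limits of the cleaning stage, whose $T$ iterations take $2T-1$ rounds. For $D\le N^{O(1)}$, our results are as follows.

- **Convergence without sparsity.** On the $\ell_1$ ball, with $d\ge\sqrt N$, the cleaning stage needs $\widetilde O(N),\widetilde O(N^{2/3}),\widetilde O(N^{4/7}),\dots$ bits per feature for $T=1,2,3,\dots$. The design need only have normalized columns.
- **A lower bound for all protocols.** If $m\ge N^3$, then $T+1$ rounds of arbitrary communication cannot improve the exponent of $T$ iterations. At $\widetilde O(\sqrt N)$ bits per feature, the optimal number of rounds lies between $(1-o(1))\log_2\log N$ and $(2+o(1))\log_2\log N$.
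- **Growing sparsity.** If $m\ge s^4N$ and $T+2\le s\le N^{1-\Omega(1)}$, the same comparison holds for the original trade-off, including its dependence on $s$.

In both settings the bounds match up to polylogarithmic factors for one, two and three rounds.

**Related work.** The cleaning stage is a form of the iterative Hessian sketch [10]. The analyses in [10, 17] give linear convergence when the sketch size exceeds the squared width of a tangent cone. We use a basic inequality at $\beta^*$, as in [16, 17], but impose no cone condition. The resulting exponents also occur, for different reasons, in batched bandits [8].

Chen and Zhang [2] reach the sparse rate on well-conditioned designs with $O(mN\log N)$ bits in $O(\log N)$ rounds. They prove a matching bound on total communication for a range of $m$. Our bounds describe the additional cost of using fewer rounds. Chen, Luo and Zhang [1] prove round lower bounds for feature-distributed methods whose iterates obey a span restriction. We also use a tridiagonal chain, but allow arbitrary messages. Bit lower bounds for two-party correlation and covariance estimation appear in [4, 11, 14].

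DECO [15] takes two rounds in our accounting and $\widetilde O(mN^2)$ bits, which is the order of our lower bound when $d=N$. When $d$ is polynomially larger, Corollary 3.4 shows that, with many machines, no two-round protocol of that cost works for all well-conditioned designs and all placements of the features.

Our construction is in the spirit of pointer chasing [7]. The proof borrows the random-machine argument of [9] and the likelihood-ratio calculation for the Gaussian mechanism in differential privacy [3].

## 2 The cleaning stage and a layered design

**Protocols.** In a *round*, the central machine sends a possibly empty binary string to each machine, and each machine replies. The central machine knows $y$ and outputs $\widehat\beta$. Shared randomness and computation are free. The *cost* is the worst-case total length of all messages in both directions.

**The cleaning stage.** Let $\Phi_1,\dots,\Phi_T$ be independent $n\times N$ standard Gaussian matrices, and let $\widetilde\Gamma_t=(\Phi_tX)^T(\Phi_tX)/(nN)$. Starting from $\beta_0=0$, the method of [17] computes
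$$\beta_t\in\arg\min_{\|\beta\|_1\le1}\ \tfrac12(\beta-\beta_{t-1})^T\widetilde\Gamma_t(\beta-\beta_{t-1})-\tfrac1N(y-X\beta_{t-1})^TX\beta. \tag{1}$$
The first round collects the sketches and $X^Ty$. Each later iteration uses one round to form $X\beta_{t-1}$ and another to multiply it by $X^T$.

**The layered design.** Fix a number of rounds $R\ge2$ and a budget of $n$ bits per feature. Put $\Lambda=C_*RL$, where $C_*$ is a large absolute constant. Choose layer sizes
$$s_1=s_2=1,\qquad 1\le s_3,\dots,s_{R+1}\le n,\qquad S=\textstyle\sum_ts_t .$$
Define positive $c_t,\alpha_t$ by $c_t^2+\alpha_t^2=1$ and
$$c_t/\alpha_t=\tfrac14\quad(t=1,2),\qquad c_t/\alpha_t=(\Lambda n)^{-1/2}\quad(t\ge3).$$

Divide $1,\dots,S$ into consecutive layers of these sizes. Draw column indices $j_1,\dots,j_S$ uniformly, subject to their lying on distinct machines. Let $y,G_1,\dots,G_S$ be independent standard Gaussian vectors in $\mathbb R^N$. Set $F_0=y$, and for $k$ in layer $t$ let column $j_k$ be
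$$x_k=c_tF_{t-1}+\alpha_tG_k,\qquad\text{where}\qquad F_t=s_t^{-1/2}\sum_{k\in\text{layer }t}G_k. \tag{2}$$
We call these columns *planted*. All others are independent standard Gaussian vectors.

**Lemma 2.1.** *Given the indices, $(X,y)$ follows the linear model. The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and spectrum in $[\frac12,2]$. The vector $\beta^*$ equals $\theta_t/\sqrt{s_t}$ on layer $t$ and vanishes elsewhere. The $\theta_t$ are deterministic and satisfy*
$$\tfrac{15}{16}|u_t|\le|\theta_t|\le1.1|u_t|,\qquad u_t=\prod_{r\le t}\bigl(-c_r\sqrt{s_r}/\alpha_r\bigr).$$

Only the first layer is correlated with $y$. When $d\le N$, keeping every feature is a valid screening stage in the sense of [17], so this is a possible input to the cleaning stage. It is excluded by the marginal correlation condition that [17] uses to analyze sure independence screening.

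## 3 Theoretical limits of the cleaning stage

We begin with what the cleaning stage achieves on the $\ell_1$ ball. Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 3.1.** *Let $X$ be any matrix with column norms at most $2\sqrt N$, and let $\|\beta^*\|_1\le1$. Suppose $D\ge N$ and $CL\le n\le D^2$. Then (1) can be run in $2T-1$ rounds at cost $O(T(nD+mN)L)$, and with probability $1-O(T/D)$,*
$$\|\beta_T-\beta^*\|_{\widehat\Gamma}^2\le C\Bigl[(L/n)^{1-2^{-T}}+\sqrt{L/N}\Bigr].$$

Our main result is a converse.

**Theorem 3.2.** *Suppose $n\ge\max(R,L)$ and $m\ge C_*S^4n$. On the layered design, every $R$-round protocol of cost at most $nD$ satisfies, with probability at least $5/6$,*
$$\|\widehat\beta-\beta^*\|_2^2\ \ge\ 2^{-13}\prod_{t=3}^{R+1}\frac{s_t}{\Lambda n}.$$

Thus a round reduces the squared error by at most a factor of about $n/s_t$, and the parameter class determines how large $s_t$ may be. Under sparsity we can take $s_t\approx s/R$. On the $\ell_1$ ball, a layer of squared norm $e$ can have $1/e$ coordinates. This gives $e_t\approx\sqrt{e_{t-1}/n}$, which is also the recursion behind Theorem 3.1.

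The difficulty is that $n$ is only an average budget. A protocol that located even a fraction much larger than $n/N$ of a layer could request those columns in full, and so exceed the average on that layer. The proof rules this out by comparing the protocol with a one-pass process, in which each planted column goes through a channel carrying $O(n)$ bits of information. We show that the law of this process, on an event of high probability, is dominated by the true law.

**Tradeoffs between rounds and bits.** Let $N\to\infty$ with $D\le N^{O(1)}$. Consider designs with i.i.d. $\mathcal N(0,\Sigma)$ rows and $\Sigma_{jj}=1$. Fix a sufficiently large constant $C_0$. Protocols must succeed with probability $2/3$ on every problem in the stated class.

Let $B_1(R)$ be the least cost of an $R$-round protocol that, for arbitrary $\Sigma$ and $\|\beta^*\|_1\le1$, returns $\widehat\beta$ with
$$\|\widehat\beta\|_1\le1,\qquad\|\widehat\beta-\beta^*\|^2_{\widehat\Gamma}\le C_0\sqrt{L/N}.$$

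**Corollary 3.3.** *Let $m\ge N^3$, $d\ge\sqrt N$ and $a(T)=1/(2-2^{1-T})$. For each fixed $R\ge2$,*
$$\widetilde\Omega\bigl(DN^{a(R-1)}\bigr)\le B_1(R)\le\widetilde O\bigl(DN^{a(\lceil R/2\rceil)}\bigr).$$
*For fixed $A\ge3$, the least $R$ with $B_1(R)\le D\sqrt N\log^AN$ lies between $(1-o(1))\log_2\log N$ and $(2+o(1))\log_2\log N$.*

For the sparse problem, suppose that $\beta^*$ is $s$-sparse, $\|\beta^*\|_2\le1$, and $\Sigma$ has spectrum in $[\frac12,2]$. As in [17], the protocol knows $\|\beta^*\|_1$. Let $B_0(R)$ be the least cost of achieving $\|\widehat\beta-\beta^*\|_2^2\le C_0sL/N$ in $R$ rounds.

**Corollary 3.4.** *Let $m\ge s^4N$, $d\ge N/s$ and $s\le N^{1-\xi}$ for a fixed $\xi>0$. For each fixed $R$ with $2\le R<s$,*
$$\widetilde\Omega\bigl(Ds(N/s)^{1/(R-1)}\bigr)\le B_0(R)\le\widetilde O\bigl(Ds(N/s)^{1/\lceil R/2\rceil}\bigr).$$
*If $s\ge\log N$ and $A\ge4$ is fixed, the least $R$ with $B_0(R)\le Ds\log^AN$ is $\Theta(\log N/\log\log N)$.*

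The upper bound in Corollary 3.4 is essentially that of [17]. Both upper bounds also hold for $R=1$. Under the hypotheses above, the optimal costs per feature are as follows, up to polylogarithmic factors.

| Class | One or two rounds | Three rounds |
|---|---|---|
| $\ell_1$ ball | $N$ | $N^{2/3}$ |
| $s$-sparse, $s\ge4$ | $N$ | $\sqrt{Ns}$ |

## 4 Conclusion and discussion

With many machines, the cleaning stage makes nearly the best possible use of its rounds, both for sparse vectors and on the $\ell_1$ ball. On the ball it needs only $O(\log\log N)$ rounds at $\widetilde O(\sqrt N)$ bits per feature, and no protocol needs asymptotically fewer.

We have not closed the factor of two in rounds for $R\ge4$. The lower bound also relies on a typical machine receiving little information about another typical machine. It therefore leaves open the cases of few machines and of free broadcast.

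## Appendix A: Proof of Theorem 3.1

We use the following result of Raskutti, Wainwright and Yu [13, Theorem 1]. If $M$ has $n$ i.i.d. $\mathcal N(0,\Sigma)$ rows in $\mathbb R^D$, then with probability $1-Ce^{-n/C}$,
$$\frac{\|Mv\|_2}{\sqrt n}\ge\frac14\|\Sigma^{1/2}v\|_2-9\max_j\Sigma_{jj}^{1/2}\sqrt{L/n}\,\|v\|_1\qquad\text{for all }v. \tag{3}$$

Put $\Delta_t=\beta_t-\beta^*$, $e_t=\|\Delta_t\|_{\widehat\Gamma}^2$, $b=L/n$ and $\eta=\sqrt{L/N}$. First-order optimality in (1), tested at $\beta^*$, gives
$$\Delta_t^T\widetilde\Gamma_t\Delta_t\le\bigl\langle(\widetilde\Gamma_t-\widehat\Gamma)\Delta_{t-1}+X^T\epsilon/N,\ \Delta_t\bigr\rangle .$$
Outside an event of probability $O(T/D)$, all numbers involved are bounded by $D^{O(1)}$. Clipping and rounding each transmitted number to $O(L)$ bits therefore adds at most $1/N$ to the right side. This gives the stated cost.

The sketch $\Phi_t$ is independent of $\Delta_{t-1}$. Given $\Delta_{t-1}$, each entry of $(\widetilde\Gamma_t-\widehat\Gamma)\Delta_{t-1}$ is a centered average of $n$ products of Gaussians with standard deviations at most $2$ and $\sqrt{e_{t-1}}$. With probability $1-O(1/D)$, Bernstein's inequality bounds all entries by $C\sqrt{be_{t-1}}$, and also $\|X^T\epsilon/N\|_\infty\le C\eta$. Applying (3) to $\Phi_tX/\sqrt N$, whose rows have covariance $\widehat\Gamma$, yields
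$$e_t\le C\Bigl[\bigl(\sqrt{be_{t-1}}+\eta\bigr)\|\Delta_t\|_1+b\|\Delta_t\|_1^2+1/N\Bigr]. \tag{4}$$

Since $\|\Delta_t\|_1\le2$, we have $e_t\le C(\sqrt{be_{t-1}}+b+\eta)$. Also $e_0\le4$. If $e_{t-1}\le C'(b^{1-2^{1-t}}+\eta)$, then $\sqrt{be_{t-1}}\le\sqrt{C'}(2b^{1-2^{-t}}+\eta)$. Hence $e_t\le C'(b^{1-2^{-t}}+\eta)$ follows by induction for any constant $C'\ge\max\{4,\,C(1+2\sqrt{C'})\}$. ∎

## Appendix B: Proof of the lower bound

### B.1 Proof of Lemma 2.1

Let $u_0=1$ and $U_t=\sum_{r=t}^{R+1}u_r^2$. Define
$$\theta_t=-\frac{U_t}{\alpha_tu_tU_0},\qquad\epsilon=\frac1{U_0}\sum_{t=0}^{R+1}u_tF_t .$$
The contribution of layer $t$ to $X\beta^*$ is
$$\theta_t\bigl(c_t\sqrt{s_t}F_{t-1}+\alpha_tF_t\bigr)=\frac{U_t}{U_0}\Bigl(\frac{F_{t-1}}{u_{t-1}}-\frac{F_t}{u_t}\Bigr).$$
Summing over $t$ gives $X\beta^*=y-\epsilon$. In each row, the covariance of $\epsilon$ with a column of layer $t$ is $(u_{t-1}c_t+u_t\alpha_t/\sqrt{s_t})/U_0=0$. So $\epsilon$ is independent of $X$, and its variance is $1/U_0\le1$.

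Since $|u_t/u_{t-1}|\le\frac14$, we have $u_t^2\le U_t\le\frac{16}{15}u_t^2$. Together with $\alpha_t\ge0.97$, this gives the bounds on $\theta_t$.

Finally, a row of $X$ is a linear image of independent standard Gaussians. The map is a diagonal part with entries in $[0.97,1]$, plus a part of norm $\max_tc_t\sqrt{s_t}\le\frac14$. Its squared singular values lie in $[\frac12,2]$. ∎

### B.2 Passing one column through a channel

Information is measured in nats, $h$ is differential entropy, and $\gamma$ is the standard Gaussian measure on $\mathbb R^N$. For a set $E$, let $E^r$ be its closed $r$-neighborhood. We use three classical facts.

- **Shannon–Stam inequality** [6]. For independent vectors $V_i$ with densities and finite second moments, and $\sum a_i^2=1$, we have $h(\sum a_iV_i)\ge\sum a_i^2h(V_i)$.
- **Gaussian concentration** [5]. If $\gamma(E)\ge e^{-p}$ and $r\ge\sqrt{2p}+\sqrt{2q}$, then $\gamma(E^r)\ge1-e^{-q}$.
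- **Strassen's theorem** [18]. If probability measures satisfy $\mu(E)\le\nu(E^r)+\varepsilon$ for all closed $E$, they have a coupling whose distance exceeds $r$ with probability at most $\varepsilon$.

**Lemma B.1.** *Let $P,Q$ be laws of a pair $(V,Z)$ with $P\le MQ+\rho$, where $M\ge1$. Suppose the measure $\rho$ has mass at most $\varepsilon$, and $Z$ takes at most $e^H$ values under $\rho$. Then*
$$I_P(V;Z)\le M\bigl(I_Q(V;Z)+1\bigr)+1+\varepsilon H.$$

*Proof.* Write $\min(P,MQ)=pP'$ with $P'$ a probability measure. Conditioning on one bit changes mutual information by at most $\log2$. Decomposing $P$ into $pP'$ and a remainder dominated by $\rho$ gives $I_P\le pI_{P'}+\varepsilon H+1$. Decomposing $Q$ into $(p/M)P'$ and a remainder gives $(p/M)I_{P'}\le I_Q+1$. ∎

**Lemma B.2.** *Let $\kappa$ be a channel on $\mathbb R^N$ with at most $e^D$ outputs. Suppose its output $Z^\circ$ on input $x^\circ\sim\gamma$ satisfies $I(x^\circ;Z^\circ)\le J$. Let $F$ have density at most $2e^K$ with respect to $\gamma$, where $K\ge L+1$. Let $Z$ be the output on $x=cF+\alpha G$, where $G\sim\gamma$ is independent of $F$, $c^2+\alpha^2=1$, and $c^2/\alpha^2\le1/(128KL)$. Then:*

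1. *$\mathbb P(Z\in E)\le3\,\mathbb P(Z^\circ\in E)+2/D$ for every $E$;*
2. *$I(x;Z)\le3J+6$;*
3. *$I(F;Z)\le3c^2J+6$;*
4. *if $0\le\varphi\le1$ and $Z^\circ$ is independent of $F$, then*
$$\mathbb E\varphi(F,Z)\le3\,\mathbb E\varphi(F,Z^\circ)+3\sqrt{c^2J}+2/D.$$

*Proof.* If $\mathbb P(F\in E)>1/D$, then $\gamma(E)\ge e^{-2K}$, so $\gamma(E^{4\sqrt K})\ge1-1/D$. Strassen's theorem gives $F'\sim\gamma$ with $\|F-F'\|_2\le4\sqrt K$ except with probability $1/D$. Take $G$ independent of $(F,F')$, and let $Z'$ be the output on $x'=cF'+\alpha G\sim\gamma$.

Fix such a close pair and put $v=c^2\|F-F'\|_2^2/\alpha^2\le1/(8L)$. The log-likelihood ratio of the conditional laws of $x$ and $x'$, evaluated at $x$, is $\mathcal N(v/2,v)$. It exceeds $1$ with probability at most $e^{-1/(8v)}\le1/D$. Therefore
$$\operatorname{law}(F,x,Z)\le3\operatorname{law}(F,x',Z')+\rho,\qquad\text{with }\rho\text{ of mass at most }2/D. \tag{5}$$
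This proves part 1, and Lemma B.1 gives part 2.

We can write $F'=cx'+\alpha G'$ with $G'\sim\gamma$ independent of $(x',Z')$. The Shannon–Stam inequality, conditionally on $Z'$, gives $I(F';Z')\le c^2J$. Data processing then gives $I(F;Z')\le c^2J$. Part 3 follows from (5) and Lemma B.1. Part 4 follows from (5) and Pinsker's inequality. ∎

### B.3 Planting one column at a time

By averaging over its randomness, we may assume the protocol is deterministic. A machine's *transcript* lists the strings it receives and sends. Encode each string by doubling its bits and appending $01$. For a given number of rounds this is a prefix-free code for transcripts. Their total length over all machines is at most $2nD+4Rm\le6nD$.

Let $P_k$ be the experiment in which all indices are drawn, but only columns $j_1,\dots,j_k$ are planted. In every experiment, $x_k$ denotes column $j_k$. For $k$ in layer $t$, define:

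- $\pi_k$, the transcript through round $t-1$ of the machine holding $j_k$;
- the *message* $Z_k=(j_k,\pi_k)$;
- the *record* $\omega_k=(y,x_1,Z_1,\dots,x_k,Z_k)$;
- for $k\ge2$, the *view* $W_k$, obtained from $\omega_{k-1}$ by deleting the vectors $x_l$ of layers $t-1$ and $t$.

By (2), $\omega_{k-1}$ determines $F_{t-1}$, and $W_k$ determines $F_{t-2}$. Let $Q_w$ be the law of $(x_k,Z_k)$ under $P_{k-1}$ given $W_k=w$. Let $\lambda_t(F,\cdot)$ be the density of $\mathcal N(c_tF,\alpha_t^2I)$ with respect to $\gamma$.

**Lemma B.3.** *For $k\ge2$ in layer $t$,*
$$P_k(d\omega_k)=P_{k-1}(d\omega_{k-1})\,\lambda_t(F_{t-1},x_k)\,Q_{W_k}(dx_k,dZ_k).$$

*Proof.* We have $dP_k/dP_{k-1}=\lambda_t(F_{t-1},x_k)$. So it suffices to show that, under $P_{k-1}$, the pair $(x_k,Z_k)$ is independent of $\omega_{k-1}$ given $W_k$.

Let $\mathcal K$ be the set of machines holding the deleted vectors. Let $O$ consist of $y$, all indices, and all data outside $\mathcal K$. Given $O$, the law of the data on $\mathcal K$ depends only on $F_{t-2}$ and $j_1,\dots,j_{k-1}$.

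The recorded transcripts of $\mathcal K$ include all its replies through round $t-2$. Together with $O$, they determine every string sent by the center, or by a machine outside $\mathcal K$, through round $t-1$. In particular, they determine $W_k$ and $(x_k,Z_k)$.

The event that these transcripts take prescribed values is the intersection of two conditions. The first involves only $O$: the center sends the recorded strings. The second involves only $y$ and the data on $\mathcal K$: those machines give the recorded replies. Hence the law of the data on $\mathcal K$, given $O$ and these transcripts, depends only on $W_k$. This is the required independence. ∎

Put $\delta=1/(1000S)$ and $\ell=24nd/\delta$. A transcript is *short* if its length is at most $\ell$. A machine is *free* if it holds none of $j_1,\dots,j_{k-1}$. At least half the machines are free, and under $Q_w$ the index $j_k$ is uniform on their columns.

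Let $q_j$ be the density, with respect to $\gamma$, of $x_k$ under $Q_w$ given $j_k=j$. Define a channel $\kappa_w$ as follows. On input $x$, draw a uniform free column $j$. With probability $\min(1,q_j(x))$, draw $\pi$ from $Q_w(\cdot\mid j,x)$, and output $(j,\pi)$ if $\pi$ is short. In all other cases output $\bot$.

This channel has at most $D2^\ell+1\le e^D$ outputs, and
$$\gamma(dx)\,\kappa_w(x,z)\le Q_w(dx,z)\qquad(z\ne\bot). \tag{6}$$
Call $w$ *regular* if, on input $x^\circ\sim\gamma$, the output satisfies $\mathbb P(Z^\circ=\bot)\le\delta$ and $I(x^\circ;Z^\circ)\le15n$.

**Lemma B.4.** *Under $P_{k-1}$, the probability that all transcripts in $W_k$ are short but $W_k$ is not regular is at most $\delta$.*

*Proof.* Write $W_k=(V,\Pi)$, where $\Pi$ is its list of transcripts. Given $V$, the data on the free machines are standard Gaussian. Given $\Pi$ as well, their density relative to that law is at most $1/P_{k-1}(\Pi\mid V)$.

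There are at most $2^{S\ell}$ lists of short transcripts. Discarding those with conditional probability below $\delta2^{-S\ell}$ loses probability at most $\delta$. For each remaining view $w$, the relative entropy $H$ of the free data from the standard Gaussian law is at most $S\ell\log2+\log(1/\delta)\le S\ell$. Since $m\ge C_*S^4n$,
$$\frac HD\le\frac{24Sn}{\delta m}\le\frac{\delta^2}4 .$$
We show that every such $w$ is regular.

Relative entropy from a product measure is superadditive. By Pinsker's and Jensen's inequalities, the rejection step in $\kappa_w$ therefore has probability at most $\sqrt{H/D}\le\delta/2$. A uniform free machine has expected transcript length at most $12nd$, so a long transcript has probability at most $\delta/2$. Thus $\mathbb P(Z^\circ=\bot)\le\delta$.

Conditioning a machine's data on its transcript increases the expected relative entropy by at most the expected length of that transcript. Summing over free machines, and using superadditivity within each machine, gives
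$$I_{Q_w}(x_k;Z_k)\le\mathbb E\,\mathrm{KL}\bigl(Q_w(dx\mid Z_k)\,\|\,\gamma\bigr)\le\frac2D(H+6nD)\le13n .$$
By (6), Lemma B.1 applies with $M=1$ and a remainder supported on $Z=\bot$. It gives $I(x^\circ;Z^\circ)\le13n+2\le15n$. ∎

### B.4 A one-pass process

Set $K=12000Rn$. We define an auxiliary process. Generate $y,x_1,\dots,x_S$ by (2), and let $Z_1$ be a uniform index with an empty transcript. Records and views are formed as before.

For $k=2,\dots,S$, let $t$ be the layer of $k$ and put $F=F_{t-1}$. Let $g$ be the conditional density of $F$ given $W_k$ *in this process*, with respect to $\gamma$. It exists because $F$ is independent of the continuous part of $W_k$. Apply the first rule that fits.

1. If the process has halted, or $W_k$ is not regular, set $Z_k=\bot$.
2. If $g(F)>e^K$, set $Z_k=\dagger$.
3. If $\mathbb P(g(F)>e^K\mid W_k)>\frac12$, set $Z_k=\bot$.
4. Otherwise, draw $Z_k$ from $\kappa_{W_k}(x_k,\cdot)$.

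The process *halts* at the first $\bot$ or $\dagger$. Let $\nu_k$ be the law of $\omega_k$ restricted to the event that it has not halted by step $k$. Then
$$\nu_k\le P_k\quad\text{as measures on records.} \tag{7}$$
Indeed, equality holds for $k=1$. For $k\ge2$, (6) gives
$$\nu_k(d\omega_k)\le\nu_{k-1}(d\omega_{k-1})\,\lambda_t(F,x_k)\,Q_{W_k}(dx_k,dZ_k),$$
and Lemma B.3 completes the induction.

**Lemma B.5.** *The process halts with probability at most $1/50$.*

*Proof.* **One step.** Let $k$ be in layer $t\ge3$. Given $W_k$ and that rule 4 applies, $F$ has density at most $2e^K$, and $G_k$ is an independent standard Gaussian. For large $C_*$, Lemma B.2 applies with $J=15n$.

The rule used is a function of $(F,W_k)$, and it has at most two possible values given $W_k$. Also, $Z_k$ is independent of $F$ given $x_k$, $W_k$ and the rule. Parts 2 and 3 of Lemma B.2 therefore give
$$I(G_k;Z_k\mid F,W_k)\le51n,\qquad I(F;Z_k\mid W_k)\le8. \tag{8}$$
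By part 1, rule 4 produces $\bot$ with probability at most $3\delta+2/D$.

For $k=2$, both $F_1$ and $x_2$ are standard Gaussian given $W_2$. Rules 2 and 3 never apply, and regularity directly gives the first bound in (8) and the bound on $\bot$.

**One layer.** Let $k_0$ be the first index of layer $t\ge3$. The view $W_{k_0}$ consists of the record through layer $t-2$ and the messages of layer $t-1$. Given that record, the vectors $G_l$ of layer $t-1$ are independent standard Gaussians. Each $Z_l$ is drawn from a kernel depending only on $(G_l,F_{t-2},W_l)$.

Consequently the $G_l$ remain independent given $W_{k_0}$, and the conditional law of $G_l$ is its law given $(F_{t-2},W_l,Z_l)$. By the Shannon–Stam inequality and (8),
$$I(F_{t-1};W_{k_0})\le\frac1{s_{t-1}}\sum_{l\in\text{layer }t-1}I(G_l;Z_l\mid F_{t-2},W_l)\le51n .$$
Let $W^+$ consist of $W_{k_0}$ and all messages of layer $t$. The chain rule and (8) give $I(F_{t-1};W^+)\le51n+8s_t\le59n$.

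Let $g^+$ be the density of $F_{t-1}$ given $W^+$. Since $v\log v\ge-1/e$, we have $\mathbb E(\log g^+(F_{t-1}))_+\le60n$. If $Z_k=\dagger$ in this layer, all later messages are $\bot$, so
$$g^+(F_{t-1})=\frac{g(F_{t-1})}{\mathbb P(Z_k=\dagger\mid W_k)}>e^K.$$
Rule 2 is therefore used in layer $t$ with probability at most $60n/K$.

**All layers.** At each step, rule 3 is no more likely than rule 2. By (7) and Lemma B.4, the process first halts at a given step because of an irregular view with probability at most $\delta$. The total halting probability is at most
$$\frac{120Rn}K+S\Bigl(4\delta+\frac2D\Bigr)\le\frac1{50}.\qquad∎$$

### B.5 Proof of Theorem 3.2

Let $\tau=|\theta_{R+1}|/\sqrt{s_{R+1}}$. Let $\mathcal J=\{j:|\widehat\beta_j|\ge\tau/2\}$ if this set has at most $2S$ elements, and let $\mathcal J=\emptyset$ otherwise. Under $P_{S-1}$, the index $j_S$ is uniform on the free columns, independently of the data. Hence
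$$P_{S-1}(j_S\in\mathcal J)\le4S/D .$$

Let $\psi=P_{S-1}(j_S\in\mathcal J\mid\omega_S)$. We claim that $\psi$ depends only on $(\omega_{S-1},Z_S)$. Condition on $y$, the indices, the data of all other machines, and $\pi_S$, which covers all $R$ rounds. This fixes $\mathcal J$ and $\omega_{S-1}$. The data of the machine holding $j_S$ are then standard Gaussian, restricted to a set determined by $(y,Z_S)$. So $x_S$ is independent of $(\mathcal J,\omega_{S-1})$ given $(y,Z_S)$, which proves the claim.

Since $dP_S/dP_{S-1}$ is a function of $\omega_S$, the same $\psi$ is the conditional probability under $P_S$. By (7) and Lemma B.5,
$$P_S(j_S\in\mathcal J)\le\frac1{50}+\int\psi\,d\nu_S .$$

Set $\psi(\cdot,\bot)=0$. In the one-pass process, $Z_S$ is independent of $\omega_{S-1}$ given $(F_R,W_S)$. Condition on $W_S$ and rule 4, and apply part 4 of Lemma B.2 to
$$\varphi(F_R,z)=\mathbb E\bigl[\psi(\omega_{S-1},z)\mid F_R,W_S\bigr].$$
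After integrating over the event that rule 4 applies, (6) and (7) bound the term $\mathbb E\varphi(F_R,Z^\circ)$ by
$$\int\psi(\omega_{S-1},z)\,Q_{W_S}(dz)\,P_{S-1}(d\omega_{S-1})=P_{S-1}(j_S\in\mathcal J).$$
Thus, for large $C_*$,
$$P_S(j_S\in\mathcal J)\le\frac1{50}+\frac{12S+2}D+3\sqrt{15/\Lambda}\le\frac1{10}.$$

The indices of the last layer are exchangeable under $P_S$. By Markov's inequality, $\mathcal J$ contains at least three quarters of them with probability at most $2/15<1/6$.

If $\|\widehat\beta-\beta^*\|_2^2\le\theta_{R+1}^2/16$, then at most $s_{R+1}/4$ coordinates have error at least $\tau/2$. In that case the threshold set has at most $2S$ elements and contains three quarters of the last layer. So with probability at least $5/6$ the squared error exceeds $\theta_{R+1}^2/16$. By Lemma 2.1, this is at least $2^{-13}\prod_{t\ge3}s_t/(\Lambda n)$. ∎

## Appendix C: Proofs of the corollaries

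**Proof of Corollary 3.3.** For the upper bounds, the column norms are at most $2\sqrt N$ with probability $1-o(1)$. Apply Theorem 3.1 with $T=\lceil R/2\rceil$ and $n=\lceil CLN^{a(T)}\rceil$, noting that $mN\le D\sqrt N$. If $T=\lceil\log_2\log N\rceil$, then $N^{a(T)}\le e\sqrt N$, and the cost is $O(TL^2D\sqrt N)$.

For the lower bounds, let $2\le R\le\log_2\log N$ and $p=1-2^{1-R}\ge\frac12$. Choose
$$n=\frac{N^{a(R-1)}}{(2\Lambda)^{2R}},\qquad s_{t+2}=\bigl\lfloor n^{1-2^{-t}}\bigr\rfloor\quad(0\le t\le R-1).$$
Then $N^{1/2-o(1)}\le n\le N$ and $n^p\le\sqrt N/(2\Lambda)^R$. In particular $S\le\sqrt N/\Lambda$, so the hypotheses of Theorem 3.2 hold for large $N$.

Since $\prod_{r=1}^tn^{-2^{-r}}=n^{-(1-2^{-t})}$, we have $|u_{t+2}|\sqrt{s_{t+2}}\le\Lambda^{-t/2}/16$. Lemma 2.1 then gives $\|\beta^*\|_1\le1.1(\frac14+\frac1{12})<1$. At cost at most $nD$, Theorem 3.2 gives, with probability at least $5/6$,
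$$\|\widehat\beta-\beta^*\|_2^2\ge2^{-13}(2\Lambda)^{1-R}n^{-p}\ge2^{-12}\Lambda/\sqrt N .$$

On the other hand, (3) applied to $X$ shows that success implies $\|\widehat\beta-\beta^*\|_2^2=O(\sqrt{L/N})$, outside an event of probability $o(1)$. As $\Lambda\ge L$, the two bounds are incompatible for large $N$. Hence
$$B_1(R)>DN^{a(R-1)}(2\Lambda)^{-2R}.$$
Finally, $a(R-1)-\frac12\ge2^{-R}$. A budget of $D\sqrt N\log^AN$ therefore forces $2^{-R}\log N=O((\log\log N)^2)$. That is, $R\ge\log_2\log N-O(\log\log\log N)$. ∎

**Proof of Corollary 3.4.** Run (1) on the ball of radius $\|\beta^*\|_1$. Inequality (4) still holds, and now $\|\Delta_t\|_1\le2\sqrt s\|\Delta_t\|_2$. Since $sL=o(N)$, (3) applied to $X$ gives $\|\Delta_t\|_2^2\le Ce_t$. For $n\ge CsL$, (4) becomes
$$e_t\le C(sL/n)\,e_{t-1}+CsL/N.$$
With high probability $e_0\le C$, so $n=\lceil C'sL(N/s)^{1/T}\rceil$ suffices for a large constant $C'$. As $mN\le Ds$, the choices $T=\lceil R/2\rceil$ and $T=\lceil\log N/\log\log N\rceil$ give the two upper bounds.

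For the lower bounds, choose
$$s_t=\Bigl\lfloor\frac s{R+1}\Bigr\rfloor\ge\frac s{3R}\quad(t\ge3),\qquad n=\frac s{3R\Lambda}\Bigl(\frac N{sL^2}\Bigr)^{1/(R-1)} .$$
Then $S\le s$ and $n\le N/C_*$. If $R\le c\log N/\log\log N$ for a small constant $c=c(\xi,A)$, then $n\ge s\log^AN$, so Theorem 3.2 applies.

By Lemma 2.1 the design belongs to the sparse class, and $\|\beta^*\|_1$ is deterministic, so knowing it does not help. At cost at most $nD$, the squared error is at least $2^{-13}sL^2/N$ with probability at least $5/6$. This exceeds $C_0sL/N$ for large $N$. Thus $B_0(R)>nD$, which proves both lower bounds. ∎
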